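# On Definitions in Graph Refutation: Exponential Lower Bounds at Every Fixed Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that definitions give an exponential speed-up in the graph refutation calculus of Veloso and Veloso, although its expansion rule may use arbitrary slices. The speed-up occurs for hypotheses built with relative product alone. It also yields relational inclusions that have quadratic-size equational proofs (with substitution) but only exponential-size graph refutations. For each fixed $k$, a second family, whose hypotheses are slices rather than terms, keeps the speed-up even against refutations that use slices of arity up to $k$.

## 1 Introduction

We prove exponential lower bounds on the size of refutations in the graph calculus that Veloso and Veloso introduced for relational inclusions [17]. The hard instances become easy as soon as one may give names to slices.

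That calculus draws a putative counterexample, called a slice, and splits it into cases until each case is visibly contradictory. The splitting rule, expansion, is an unrestricted cut. One may split on any slice, and slices may carry complemented slices as arc labels, nested to any depth.

Embedded labels take over a job done in [5] by relation names defined through hypotheses. So one may ask whether embedding can always replace naming at moderate cost. In first-order logic it can: definitions are eliminable in polynomial time in any theory that proves the existence of two elements [1]. For graph refutations we show that it cannot.

We measure a refutation by its *width*, the largest number of occurrences of relation names in one of its slices. Width is a lower bound on size. The results are as follows.

1. For each $n$, we give $4n+5$ hypotheses and a goal, all of bounded size and built with relative product alone. With at most $d$ definitions, the least width of a refutation lies between $2^{(n-4)/(d+1)}$ and $O(n\,2^{n/(d+1)})$ (Theorem 5.1).
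2. Some inclusions between terms of size $O(n)$ have proofs of size $O(n^2)$ from the axioms of relation algebra, in equational logic with substitution. Their graph refutations without definitions have width at least $2^{n-4}$ (Corollary 5.1).
3. No fixed increase in arity removes the need for definitions. For each fixed $k$, we give $O(n)$ hypothesis slices and a goal with a polynomial-size refutation using binary slices and definitions. Without definitions, width $3^n$ is needed even with slices of arity up to $k$ (Theorem 6.1).

The lower bounds are unconditional and hold for any number of steps.

Section 2 presents the ideas through examples, and Section 3 reviews the calculus. Section 4 develops a semantics that is sound for refutations of small width. We apply it to binary slices in Section 5 and to higher arities in Section 6. Section 7 compares the results with earlier work.

## 2 Motivation: a commuting square

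We begin with three informal examples. Relative product is written $;$ or by juxtaposition.

**Example 2.1.** Take relation names $r,s$ and $r_i^-,r_i^+,s_i^-,s_i^+$ for $0\le i\le n$. Consider these sets of inclusions:

$$A_i:\qquad r_i^-\sqsubseteq r,\quad r\sqsubseteq r_i^+,\quad s_i^-\sqsubseteq s,\quad s\sqsubseteq s_i^+,\quad r\,s\sqsubseteq s\,r;$$

$$B_i:\qquad r_{i+1}^-\sqsubseteq r_i^-r_i^-,\quad r_i^+r_i^+\sqsubseteq r_{i+1}^+,\quad s_{i+1}^-\sqsubseteq s_i^-s_i^-,\quad s_i^+s_i^+\sqsubseteq s_{i+1}^+.$$

Put $\Lambda_n:=A_0\cup B_0\cup\dots\cup B_{n-1}$ and $N:=2^n$. The goal $r_n^-s_n^-\sqsubseteq s_n^+r_n^+$ follows from $\Lambda_n$, since

$$r_n^-s_n^-\ \sqsubseteq\ r^Ns^N\ \sqsubseteq\ s^Nr^N\ \sqsubseteq\ s_n^+r_n^+.$$

With names for the powers $r^{2^i}$, this has a short proof. The given names only approximate these powers, and need not commute with $s$.

**Example 2.2.** Put two points over each vertex of an $N\times N$ grid. Let $r$ move right and $s$ move up, each edge either preserving or exchanging the two points. Arrange that going around a cell exchanges the points for exactly one cell. Then $rs\sqsubseteq sr$ fails only at that cell, and the two routes along the border end at different points.

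By renaming points, one can move the faulty cell without disturbing a given small set of edges. We will show that a label with few occurrences of names depends, at each pair of vertices, on few edges. So a narrow refutation never locates the fault.

**Example 2.3.** The pair $(x,y)$ is in $L;L$ iff

$$\exists z\,\neg\exists u,v\,\big[\,((u,v)=(x,z)\lor(u,v)=(z,y))\land\neg L(u,v)\,\big].$$

This well-known formula [4] mentions $L$ only once. Thus slices of arity $5$ can express $r^N$ in size $O(n)$. To handle higher arities, Section 6 replaces doubling by two commuting operations, each of which needs many copies of its argument at once.

## 3 Graph Calculus

We next recall the calculus (in 3.1) and introduce width and definitions (in 3.2).

### 3.1 Syntax and rules

The objects of [17] are defined by mutual recursion.

- *Labels* are generated from relation names, slices and graphs by the relational constants and operations. The complement of $L$ is $\overline L$.
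- A *slice* $S$ has finite sets of nodes and of labelled arcs $u\,L\,v$, and two distinguished nodes $x_S,y_S$, possibly equal. It denotes the set of values of $(x_S,y_S)$ under the assignments satisfying all its arcs.
- A *graph* is a finite set of slices and denotes their union. We identify $S$ with $\{S\}$.

A slice is *basic* if each arc label is a name or a complemented basic slice. A *morphism* is a map of nodes preserving labelled arcs; it need not preserve distinguished nodes. To *glue* $T$ onto $S$ at $(u,v)$, take their disjoint union and identify $x_T$ with $u$ and $y_T$ with $v$.

A slice $S$ is *zero* if there are a slice $T$ and a morphism $\theta:T\to S$ such that $\theta(x_T)\,\overline T\,\theta(y_T)$ is an arc of $S$.

Given a set $\Gamma$ of hypothesis slices, the following rules act on one slice $S$ of a graph.

- (Exp) For any slice $T$ and nodes $u,v$ of $S$, replace $S$ by two slices: $S$ with $T$ glued at $(u,v)$, and $S+u\,\overline T\,v$.
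- (Hyp) Erase $S$ if some member of $\Gamma$ has a morphism to $S$.

The *conversion* rules apply in any context. They are of three kinds.

- (Operations) A constant, or an operation other than complement, is replaced by its defining graph, in which each argument occurs once. For instance, $L;L'$ becomes a slice with two consecutive arcs.
- (Flattening) If $G$ is a graph, $\{S+u\,G\,v\}$ becomes the set of slices obtained by gluing a member of $G$ onto $S$ at $(u,v)$.
- (Complements) A double complement is removed. A complemented graph becomes a slice of parallel arcs, labelled by its complemented slices. A complemented slice whose only nodes are $x_S\ne y_S$ becomes a graph with one single-arc slice for each complemented arc. A complemented name becomes a complemented single-arc slice.

**Remark 3.1.** The proviso $x_S\neq y_S$ is not explicit in [17]. It is needed for soundness, since otherwise the complement of the identity would convert to the empty graph.

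A *refutation* of $S$ from $\Gamma$ is a sequence of single rule applications leading from $\{S\}$ to a graph of zero slices. To establish $L\sqsubseteq L'$, one refutes its *difference slice*, which has the two arcs $x\,L\,y$ and $x\,\overline{L'}\,y$.

Two results of [17] are used, in Corollary 5.2 only. Every label converts to an equivalent basic graph (Proposition 4.1 there). If a basic graph is empty in every model where all slices of a basic set $\Gamma$ are empty, then it can be refuted from $\Gamma$ by (Exp) and (Hyp) (Theorem 5.1 there).

Our lower bounds also allow a weakening rule, which our upper bounds do not use.

- (Wk) Replace $S$ by any slice that has a morphism to $S$.

In the calculus of *arity $k$*, as in [18], a slice may have a list of up to $k$ distinguished nodes. An arc attaches a label to a list of nodes of the matching length. Gluing, zero slices and (Exp) then use lists in place of pairs, and names remain binary. Slices are binary unless we say otherwise.

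### 3.2 Width, definitions and lemmas

The *weight* $|L|$ of a label counts its occurrences of relation names, at all depths. The *width* of a refutation is the largest weight of a slice in one of its graphs or among the hypotheses it uses. We will sometimes give names other nonnegative integer weights, and count each occurrence accordingly.

For basic slices $T,T'$, put $D(T,T'):=T+x_T\,\overline{T'}\,y_T$. We represent the inclusion $T\sqsubseteq T'$, as a hypothesis or as a goal, by this basic slice. A word of names stands for the path that spells it.

A *definition* gives a fresh name $t$ to a basic slice $T$ and adds the hypotheses $t\sqsubseteq T$ and $T\sqsubseteq t$. The slice $T$ may contain earlier defined names, and its weight counts towards the width.

Upper bounds will be built from two manoeuvres. Let $D^\circ(T,T')$ be $D(T,T')$ with two new isolated nodes as its distinguished nodes. Call $T\sqsubseteq T'$ *available* in $S$ if it is a hypothesis or $S$ has an arc labelled $\overline{D^\circ(T,T')}$.

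**Applying an available inclusion.** Given a morphism $\theta:T\to S$, expand with $T'$ at $(\theta(x_T),\theta(y_T))$. The second slice contains an image of $D(T,T')$, so it is zero or can be erased. We continue with the first, which is $S$ with $T'$ glued on.

**Proving a lemma.** Expand with $D^\circ(T,T')$ at any pair of nodes. In the second slice, $T\sqsubseteq T'$ is available. The first contains a copy of $D(T,T')$. It becomes zero once applications have produced an image of $T'$ at the distinguished nodes of that copy.

The next proposition limits what definitions can save.

**Proposition 3.1 (Unfolding).** *A refutation by (Exp) and (Hyp), with $d$ definitions and width $w\geq1$, can be turned into one without definitions and of width at most $2w^{d+1}$.*

*Proof.* Let $T^\neg$ be the slice with the single arc $x\,\overline T\,y$. Successively replace each name $t$ defined as $T$ by the label $\overline{T^\neg}$. The $i$-th name is replaced by a label of weight at most $w^i$. Expansions, zero slices and erasures by the original hypotheses are preserved.

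A slice formerly erased by $t\sqsubseteq T$ now has parallel arcs labelled $\overline{T^\neg}$ and $\overline T$, so it is zero. For a slice formerly erased by $T\sqsubseteq t$, expand with $T^\neg$ at the ends of the image of $T$. Both resulting slices are zero. ∎

## 4 Parity Semantics

We now give labels of small weight a nonstandard meaning. We introduce parity systems (in 4.1), evaluate labels in them (in 4.2), and check the rules (in 4.3).

Sets are added by symmetric difference. For a function $f$ into $\mathbb Z_2$ and a finite set $B$ of arguments, $f(B)$ is the sum of $f$ over $B$.

### 4.1 Parity systems

Fix an arity $k\ge2$ and positive integers $K,W$, and put $M:=2^KW$. A *parity system* has finite sets of *variables*, *sites* and *gauges*.

- Each site carries a nonempty set of at most $K/k$ variables.
- Each set $U$ of at most $K$ variables has a *cost* $c(U)\in\mathbb N\cup\{\infty\}$, with $c(\emptyset)=0$.
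- A gauge is a partial function $\omega$ from the sets of cost at most $W$ to $\mathbb Z_2$, with $\omega(\emptyset)=0$.

We require four properties, for sets of at most $K$ variables.

- (P1) If $U_0=U_1+\dots+U_p$, then $c(U_0)\le c(U_1)+\dots+c(U_p)$.
- (P2) If $|U\cup U'|\le K$, then $c(U+U')\le\max\{c(U),c(U')\}$.
- (P3) If $U_1+\dots+U_p=\emptyset$, then $\sum_i\omega(U_i)$ is the same for all gauges defined on every $U_i$.
- (P4) Sets that each cost at most $W$, and together cost at most $4M$, lie in the domain of a common gauge.

A *placement* maps nodes to sites. A placed node has one *slot* for each variable of its site. For a set $B$ of slots, let $U(B)$ consist of the variables that have an odd number of slots in $B$.

A *parity* is a set $B$ of at most $K$ slots whose cost $c(U(B))$ is at most $W$. Under a gauge $\omega$ and an assignment $\sigma$ of bits to slots, its *reading* is
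$$\sigma(B)+\omega(U(B)).$$

A *condition* is a Boolean function of the readings of a finite set of parities. Its cost is the sum of their costs. A gauge *fits* the condition if all these readings are defined. Equality of two slots of the same variable is a condition of cost $0$.

A site-preserving map of nodes transports conditions, with slots that collide cancelling in pairs. This preserves the sets $U(B)$, and solutions of the transported condition pull back to solutions of the original.

**Lemma 4.1.** *For parities $B_1,\dots,B_p$, the set of attainable vectors of readings is the same under all gauges that fit them.*

*Proof.* By linear algebra, $(t_1,\dots,t_p)$ is attainable iff $\sum_{i\in I}t_i=\sum_{i\in I}\omega(U(B_i))$ whenever $\sum_{i\in I}B_i=\emptyset$. For such $I$ we have $\sum_{i\in I}U(B_i)=\emptyset$, so (P3) applies. ∎

Hence a condition of cost at most $4M$ is *satisfiable* or not, whichever fitting gauge is used, and (P4) provides such a gauge.

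Two conditions of cost at most $M$ are *equivalent* if they have the same solutions under one, hence every, gauge fitting both. Equivalence is transitive, because some gauge fits any three of them.

### 4.2 Values of labels

Let $L$ be a label with $|L|\le W$, and let $\bar a$ be a list of sites whose length is the arity of $L$. We define a *value* $[L]$ at $\bar a$. It is a condition on distinct *external* nodes placed at $\bar a$, and **each of its parities costs at most $|L|$**. There are at most $K$ external slots, so the value costs at most $2^K|L|\le M$.

The values of names are chosen in each application, subject to this bound. Any value left unspecified is *false*. The other cases are as follows.

- $[\overline L]$ is the negation of $[L]$.
- A constant or another operation has the value of its defining graph.
- For a slice $T$ with placement $\pi$, let $[T,\pi]$ be the conjunction of the values of its arc labels, transported to the arcs. It costs at most $2^K|T|$.
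- Let $G$ be a graph, possibly a single slice. Take $T\in G$ and a placement $\pi$ sending its distinguished list to $\bar a$. Conjoin $[T,\pi]$ with the equalities between the slots of each external node and those of the corresponding distinguished node. Call the result a *realization* of $G$ at $\bar a$. Let $\mathbf B$ list all parities of external slots that cost at most $|G|$. Then $[G]$ says: *the vector of readings of $\mathbf B$ is one that occurs in a solution of some realization.*

By Lemma 4.1, the last clause does not depend on the gauge used for each realization. The next lemma shows that $\mathbf B$ retains all the information that matters.

**Lemma 4.2 (Gluing).** *Let $|G|\le W$. Let $\mu$ be a condition of cost at most $2M$ on placed nodes that include a list $\bar v$. Then $\mu\land[G](\bar v)$ is satisfiable iff $\mu\land\kappa(\bar v)$ is satisfiable for some realization $\kappa$ of $G$, whose non-external nodes are taken fresh.*

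*Proof.* For each $\kappa$, some gauge fits $\mu$, $\mathbf B$ and $\kappa$ together, by (P4). Under this gauge every solution of $\kappa$ satisfies $[G]$. This proves the "if" part.

Conversely, take a solution of $\mu\land[G](\bar v)$, and let $t$ be its vector of readings of $\mathbf B$. Choose a realization $\kappa$, coming from $T\in G$, with which $t$ occurs. Pass to a gauge fitting $\mu$, $\mathbf B$ and $\kappa$. By Lemma 4.1, $\mu$ still has a solution with readings $t$; let $\sigma$ be the assignment it induces on the external slots. Likewise $\kappa$ has a solution $\tau$ with readings $t$.

We seek an assignment $\rho$ that equals $\sigma+\tau$ on the external slots and has $\rho(B)=0$ for every parity $B$ of $\kappa$. Then $\tau+\rho$ solves $\kappa$ and extends $\sigma$, as required. Such a $\rho$ exists provided that $\sigma(B)=\tau(B)$ for each sum $B$ of parities of $\kappa$ that contains only external slots.

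Group the summands of such a $B$ by arcs. The equalities contribute $\emptyset$ to $U(B)$. By (P2), an arc labelled $L$ contributes a set of at most $K$ variables and of cost at most $|L|$. By (P1), $c(U(B))\le|T|\le|G|$. Hence $B$ is in $\mathbf B$, and $\sigma(B)=\tau(B)$. ∎

Call a slice $S$ of weight at most $W$ *alive* if $[S,\pi]$ is satisfiable for some $\pi$, and *dead* otherwise. A placement and solution for a glued slice amount to placements and solutions for its two parts that agree on the glued nodes. So Lemma 4.2 describes when gluing produces a slice that is alive.

**Corollary 4.1.** *Let $D(T,T')$ have weight at most $W$.*

1. *It is alive iff $[T]\land\neg[T']$ is satisfiable at some pair of sites.*
2. *It is dead if each placement $\pi$ of $T$ that gives no arc the value false has a companion placement $\pi'$ of $T'$, as follows. The two agree on the distinguished nodes and, under every gauge fitting both, each solution of $[T,\pi]$ agrees there with some solution of $[T',\pi']$.*

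*Proof.* For (1), use Lemma 4.2 with $\mu=\neg[T']$. For (2), take a gauge fitting $[T,\pi]$, $[T',\pi']$ and $[T']$. Every solution of $[T,\pi]$ then satisfies $[T']$. ∎

### 4.3 Invariance under the rules

Write $L\approx L'$ if $L$ and $L'$ have weight at most $W$ and have equivalent values at all sites.

**Lemma 4.3 (Conversion).** *Among labels of weight at most $W$, the relation $\approx$ is a congruence and contains every conversion step. If a slice $S$ converts in one step to a graph $G$, and $S$ and all slices of $G$ have weight at most $W$, then $S$ is alive iff some slice of $G$ is.*

*Proof.* Two conditions $\alpha,\beta$ of cost at most $M$ are equivalent iff they are jointly satisfiable with the same *tests* $\mu$ of cost at most $M$. (For the "if" part, test with $\neg\alpha$ and $\neg\beta$.) By Lemma 4.2, $[G]$ passes the test $\mu$ iff some realization of $G$ does.

Replace an arc label by a $\approx$-equivalent one. Some gauge fits $\mu$ and both versions of a realization, so the outcome of the test is unchanged. Hence forming slices and graphs respects $\approx$. So does complement, and so do the other operations, being defined from these.

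The rules for operations hold by definition. For flattening $S+u\,G\,v$, apply Lemma 4.2 to the conjunction of a test and a realization of $S$, which costs at most $2M$.

Tests also give two further facts. The value of a graph is equivalent to the disjunction of the values of its slices. The value of a slice whose only nodes are $x_S\neq y_S$ is equivalent to the conjunction of the values of its arcs. The rules for complements therefore reduce to double negation and De Morgan's laws.

Finally, a step on $S$ either flattens an arc of $S$ itself, and then Lemma 4.2 applies, or replaces an arc label by a $\approx$-equivalent one. ∎

**Proposition 4.1 (Invariance).** *Suppose that $S$ is alive and that all members of $\Gamma$ of weight at most $W$ are dead. Then $S$ has no refutation from $\Gamma$ of arity $k$ and width at most $W$.*

*Proof.* Placements and solutions pull back along morphisms. So (Wk) keeps a slice alive, and (Hyp) erases only dead slices. Conversions are covered by Lemma 4.3.

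For (Exp), let $[S',\pi]$ be satisfiable. Choose a gauge that also fits $[T]$ at the chosen nodes, and take a solution. If it falsifies $[T]$, the slice with the new arc $\overline T$ is alive. Otherwise the glued slice is alive, by Lemma 4.2.

Thus every graph of the derivation contains a slice that is alive. But a zero slice is dead. A solution for it would pull back along $\theta$ to a solution of a realization of $T$. It would then satisfy $[T]$ at the very nodes where an arc $\overline T$ is attached. ∎

## 5 Binary Slices

We now return to Example 2.1, first for graph refutations (in 5.1) and then for equational proofs (in 5.2).

### 5.1 Width versus definitions

**Theorem 5.1 (Trade-off).** *Let $n\ge1$ and $d\ge0$. Consider refutations of the goal $r_n^-s_n^-\sqsubseteq s_n^+r_n^+$ from $\Lambda_n$, with binary slices and at most $d$ definitions.*

- *(Upper) There is one by (Exp) and (Hyp), with $O(n)$ expansions and width $O(n\,2^{n/(d+1)})$.*
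- *(Lower) Each one has width at least $2^{(n-4)/(d+1)}$.*

*Proof of (Upper).* Let $q:=\lceil n/(d+1)\rceil$. Define words by $R_0:=r$ and $R_{i+1}:=R_iR_i$, except that, when $i+1<n$ is a multiple of $q$, $R_{i+1}$ is a fresh name defined as $R_iR_i$. This uses at most $d$ definitions, and each $R_i$ has length at most $2^q$.

Prove the following lemmas, each family by increasing $i\le n$:
$$r_i^-\sqsubseteq R_i,\qquad R_i\sqsubseteq r_i^+,\qquad R_i\,s\sqsubseteq s\,R_i,\qquad R_n\,s_i^-\sqsubseteq s_i^+R_n.$$
For $i=0$, the first three are hypotheses, and the fourth comes from $R_ns_0^-\sqsubseteq R_ns\sqsubseteq sR_n\sqsubseteq s_0^+R_n$. Each later lemma takes two applications of its predecessor and at most two applications of hypotheses or definitions. For instance,
$$R_ns_{i+1}^-\sqsubseteq R_ns_i^-s_i^-\sqsubseteq s_i^+R_ns_i^-\sqsubseteq s_i^+s_i^+R_n\sqsubseteq s_{i+1}^+R_n.$$
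Finish with $r_n^-s_n^-\sqsubseteq R_ns_n^-\sqsubseteq s_n^+R_n\sqsubseteq s_n^+r_n^+$. In all there are $O(n)$ expansions, each with a slice of weight $O(2^q)$. ∎

*Proof of (Lower).* Let the width be $w$, and suppose that $W:=w^{d+1}$ satisfies $16W<N=2^n$. We build a parity system with $k=K=2$, so that $4M=16W$.

*Sites and costs.* The sites are the vertices of the grid $\{0,\dots,N\}^2$, each carrying itself as its only variable. An edge is *inner* if it does not lie on the border. Singletons cost $\infty$. A pair $\{a,b\}$ costs the least number of inner edges on a path from $a$ to $b$.

For each pair, fix a cheapest path. Take the single edge for adjacent vertices, and the straight segment for vertices on a common side of the square.

Pairs that sum to $\{a,b\}$ contain a chain from $a$ to $b$, and pairs never sum to a singleton. This gives (P1). Property (P2) holds because a set of two variables has only one nonempty subset of finite cost.

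*Gauges.* Number the rows and columns of cells from $1$ to $N$. An inner edge separates two cells of one row $j$ or of one column $j$; we say that it *blocks* $j$.

For $1\le j\le N$, let $\varphi_j$ be $1$ on the bottom edges of the cells of column $j$ in rows $1,\dots,j$, and $0$ on all other edges. The diagonal cell $(j,j)$ is the only cell whose sides have odd $\varphi_j$-sum. For a pair $U$ of cost at most $W$, let $\omega_j(U)$ be the sum of $\varphi_j$ along its fixed path. Leave it undefined if an edge of that path blocks $j$.

A set $U$ excludes at most $c(U)$ of the $N$ gauges, so (P4) holds.

For (P3), let $\omega_j$ and $\omega_l$ be defined on pairs that sum to $\emptyset$. Their paths sum to a set of edges with all degrees even, which is the boundary of a set $F$ of cells. The $\varphi_j$-sum of this boundary is $1$ iff $(j,j)\in F$, and likewise for $l$. No boundary edge blocks $j$ or $l$, so membership in $F$ is constant along row $j$ and along column $l$. These meet, so the two sums agree.

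*Names.* Call a *link* the condition that the parity formed by the two external slots reads $0$. The names have the following values at $(a,b)$.

| name | required $b-a$ | value |
|---|---|---|
| $r$ | $(1,0)$ | link |
| $s$ | $(0,1)$ | link |
| $r_i^-$ | $(2^i,0)$ | link on the bottom side, false elsewhere |
| $s_i^-$ | $(0,2^i)$ | link on the right side, false elsewhere |
| $r_i^+$ | $(2^i,0)$ | link on the top side, true elsewhere |
| $s_i^+$ | $(0,2^i)$ | link on the left side, true elsewhere |

If $b-a$ is not as required, the value is false. All these links cost at most $1$.

Give each defined name, in order, the weight and values of its defining slice. The $i$-th gets weight at most $w^i$, so the refutation has width at most $W$ in the new weights. The defining hypotheses are dead, by Corollary 4.1(1).

*Hypotheses.* We use Corollary 4.1(2). For $rs\sqsubseteq sr$, a placement of $rs$ follows two sides of a cell, and we place $sr$ along the other two. If $\omega_j$ fits both, this cell is not $(j,j)$, since the latter has a side that blocks $j$. So both routes have the same sum, and solutions match.

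The other members of $A_0$ are immediate from the table. For the members of $B_i$, either the right-hand side has the value true, or a border segment is split at its midpoint and the sums add up.

*Goal.* Place $r_n^-s_n^-$ on $(0,0),(N,0),(N,N)$. This gives a satisfiable condition $\mu$. The only placement of $s_n^+r_n^+$ with the same ends and no false arc passes through $(0,N)$.

The whole border has odd $\varphi_j$-sum for every $j$, so this realization contradicts $\mu$. By Lemma 4.2, $\mu\land[s_n^+r_n^+]$ is unsatisfiable. Hence $\mu\land\neg[s_n^+r_n^+]$ is satisfiable, and the goal slice is alive. This contradicts Proposition 4.1. ∎

In particular, the exponent $d+1$ in Proposition 3.1 is optimal for each fixed $d$.

### 5.2 Equational proofs

For a finite set $\Lambda$ of inclusions, let $\langle\Lambda\rangle$ be the union of the terms $\top;(L\sqcap\overline{L'});\top$ for $L\sqsubseteq L'$ in $\Lambda$. For $0\le i\le n$, consider the inclusion

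$$E_i:\qquad r_n^-;s_n^-\ \sqsubseteq\ (s_n^+;r_n^+)\sqcup\langle B_{n-1}\rangle\sqcup\dots\sqcup\langle B_i\rangle\sqcup\langle A_i\rangle .$$

In equational proofs, $L\sqsubseteq L'$ means $L\sqcup L'=L'$, and each name is a variable counted as one symbol.

**Corollary 5.1.** *The inclusion $E_0$ has size $O(n)$. It has a proof of size $O(n^2)$ from the axioms of relation algebra, in equational logic with substitution. Every refutation of its difference slice, with binary slices and without hypotheses or definitions, has width at least $2^{n-4}$.*

*Proof.* Let $A'_{i+1}$ result from $A_{i+1}$ by substituting $r;r$ for $r$ and $s;s$ for $s$. In a simple relation algebra, $\langle\Lambda\rangle$ is $\bot$ if $\Lambda$ holds and $\top$ otherwise. So, by associativity and monotonicity, simple algebras satisfy $E_n$ and
$$\langle A'_{i+1}\rangle\sqsubseteq\langle B_i\rangle\sqcup\langle A_i\rangle .$$
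Every relation algebra is a subdirect product of simple ones [13]. Hence these two laws have equational proofs, which up to renaming do not depend on $n$ or $i$.

To derive $E_i$ from $E_{i+1}$, make the substitution and use the second law. This takes $O(1)$ lines of size $O(n)$.

For the lower bound, suppose that a refutation has width $W$ with $16W<2^n$, and use the parity system above. The members of $\Lambda_n$ are dead. By Lemmas 4.2 and 4.3, $\langle A_0\rangle$ and all the $\langle B_i\rangle$ have unsatisfiable values everywhere. So the right-hand side of $E_0$ is $\approx s_n^+;r_n^+$, and its difference slice is alive. This contradicts Proposition 4.1. ∎

Substitution into derived lines is essential for the short proof, whatever finite set of sound schemata one adopts.

**Corollary 5.2.** *Fix finitely many schematic axioms and rules for inclusions between terms, each preserving truth in every model. Every derivation of $E_0$ by instances of these schemata has a line of weight $\Omega(2^n)$. The same holds for derivations of $r_n^-s_n^-\sqsubseteq s_n^+r_n^+$ from $\Lambda_n$.*

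*Proof.* Regard the variables of each schema as fresh names. By the results quoted in 3.1, we can fix conversions of the difference slices of its premises to basic graphs. We can also fix a refutation of the difference slice of its conclusion from the slices so obtained. Let $C$ bound the weights of all slices involved.

Suppose that all lines have weight at most $w$, where $16Cw<2^n$. Use the parity system above with $W=Cw$. For an instance of a schema, give each variable the weight and values of the term replacing it. By Lemma 4.3 and Proposition 4.1, if the premises have dead difference slices, so does the conclusion. Then every line has a dead difference slice, whereas that of the last line is alive. ∎

## 6 Higher Arities

We now construct examples that resist slices of any fixed arity. We give the hypotheses (in 6.1), a parity system (in 6.2) and the values of the names (in 6.3).

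Fix $k\ge2$ and $n\ge1$. Put $K:=3k$, $m:=3K\,2^{K+2}$ and $h:=2n$. Constants in $O(\cdot)$ may depend on $k$.

### 6.1 Adders and hypotheses

An *adder* is the following circuit over $\mathbb Z_2$. It has *summands* $z_1,\dots,z_m$ and a free *mask* for each two-element subset of $\{1,\dots,m\}$. Each gate adds two variables and yields a new one.

- *Row* $i$ is a chain of gates that adds to $z_i$, one at a time, the masks whose subsets contain $i$.
- A final chain adds the results of the $m$ rows. Its *last gate* yields the *total*.

The masks cancel, so the total is $z_1+\dots+z_m$. Variables other than the summands and the total are *private*. Each private variable belongs to exactly two gates. With these variables as edges, the gates form a connected graph.

Draw the adder twice, as $H$ and $V$. Each drawing has a node for each variable and each gate, and an arc from each gate to each of its three variables. Every arc of $H$ and $V$ has its own relation name.

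In this section, a name $t$ in an inclusion stands for the one-node slice with a $t$-loop. The slice $H[t]$ is $H$ with a $t$-loop at each summand, and with the total as both distinguished nodes. The slice $V[t]$ is defined likewise.

We want hypotheses saying that an array can be summed in either order. Let $\Delta_0$ consist of:

- nodes $y_{ij}$, for $1\le i,j\le m$;
- for each $j$, a copy of $H$ with summands $y_{1j},\dots,y_{mj}$;
- a copy of $V$ whose summands are the totals of these copies, and whose total is $o$.

Extend $\Delta_0$ by a copy of $V$ with summands $y_{i1},\dots,y_{im}$ for each $i$, and then by a copy of $H$ on their totals, with a new total $o'$. Do this one gate at a time, in order of computation, obtaining $\Delta_0\subset\dots\subset\Delta_e$.

Let $T_i$ be the piece added to $\Delta_i$: one gate, its three variables and its three arcs. It shares one or two nodes with $\Delta_i$, and its result is new. Make the shared nodes distinguished in both $\Delta_i$ and $T_i$. In $\Delta_e$, distinguish $(o,o')$.

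The set $\Gamma_{k,n}$ represents the following inclusions.

- (a) $\Delta_i\sqsubseteq T_i$ for $i<e$.
- (b) $\Delta_e\sqsubseteq I$, where $I$ is the arcless one-node slice.
- (c) $p_0\sqsubseteq q_0$ and, for $0\le i<h$,
$$p_{i+1}\sqsubseteq H[p_i],\qquad p_{h+i+1}\sqsubseteq V[p_{h+i}],\qquad V[q_i]\sqsubseteq q_{i+1},\qquad H[q_{h+i}]\sqsubseteq q_{h+i+1}.$$

These are $O(n)$ binary slices of size $O(1)$.

**Theorem 6.1 (Every fixed arity).** *Consider refutations of the goal $p_{2h}\sqsubseteq q_{2h}$ from $\Gamma_{k,n}$.*

- *(Upper) There is one by (Exp) and (Hyp), with binary slices, $O(n^2)$ definitions, $O(n^2)$ expansions and width $O(n^2)$.*
- *(Lower) Each one of arity $k$ without definitions has width at least $3^n$.*

*Proof of (Upper).* Put $t_{0,0}:=p_0$. For indices up to $h$, define $t_{0,j+1}$ as $V[t_{0,j}]$ and $t_{i+1,j}$ as $H[t_{i,j}]$.

First prove $V[t_{i,j}]\sqsubseteq t_{i,j+1}$ by increasing $i$. For $i=0$, use the definition. For $i+1$, unfold $t_{i+1,j}$ at the $m$ summands. This gives an image of $\Delta_0$ with $t_{i,j}$-loops at the array nodes. Apply (a), and then (b), which identifies $o'$ with $o$. Apply the lemma for $i$ to the $m$ new copies of $V$, and fold the definition of $t_{i+1,j+1}$.

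Next prove, each family by increasing $i\le h$,
$$p_i\sqsubseteq t_{i,0},\qquad p_{h+i}\sqsubseteq t_{h,i},\qquad t_{0,i}\sqsubseteq q_i,\qquad t_{i,h}\sqsubseteq q_{h+i}.$$
Each step produces an adder by (c) or a definition, and applies the preceding lemma at its summands. It concludes by (c), a definition or the first family of lemmas. Finally $p_{2h}\sqsubseteq t_{h,h}\sqsubseteq q_{2h}$.

There are $O(n^2)$ lemmas, each taking $O(1)$ expansions with slices of size $O(1)$. ∎

For (Lower), we fix a positive $W<3^n$ and build a parity system to which Proposition 4.1 applies.

### 6.2 A product of two trees

Take the complete $m$-ary tree of height $h$. Its root is $\varepsilon$, its leaves have height $0$, and the children of $\alpha$ are $\alpha1,\dots,\alpha m$.

There is a *main* variable $x_{\alpha,\beta}$ for each pair of tree nodes. We install the following adders, each with its own private variables:

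- $H(\alpha,\beta)$, for $\alpha$ not a leaf, with summands $x_{\alpha i,\beta}$ and total $x_{\alpha,\beta}$;
- $V(\alpha,\beta)$, for $\beta$ not a leaf, with summands $x_{\alpha,\beta j}$ and total $x_{\alpha,\beta}$.

The sites are the variables, each carrying itself, and the gates, each carrying its three variables. For a set $C$ of gates, $\partial C$ is the sum of their sets of variables. For a whole adder $A$, the set $\partial A$ consists of its summands and its total.

For $\mathbb Z_2$-valued functions $f,g$ on the tree, put $(f\otimes g)(x_{\alpha,\beta}):=f(\alpha)g(\beta)$. At non-leaves, put $\delta f(\alpha):=f(\alpha)+\sum_if(\alpha i)$. Then

$$(f\otimes g)(\partial H(\alpha,\beta))=\delta f(\alpha)\,g(\beta),\qquad (f\otimes g)(\partial V(\alpha,\beta))=f(\alpha)\,\delta g(\beta).\tag{1}$$

**Lemma 6.1.** *If a cut in the graph of an adder has at most $K$ edges, then exactly one of its sides contains the first gates of at most $K$ rows.*

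*Proof.* Both sides cannot do so, as $m>2K$. If neither did, we could match $K+1$ rows starting on one side with $K+1$ rows starting on the other. The first gates of two matched rows are joined by a path along these rows and their common mask. These $K+1$ paths are edge-disjoint, and each crosses the cut. ∎

Call a set $U$ of at most $K$ variables *regular* if, in each adder $A$, its private variables form a cut, possibly empty. Let $C_A(U)$ be the side given by Lemma 6.1; it is empty when the cut is. Put
$$U^*:=U+\sum_A\partial C_A(U).$$
This set contains only main variables. At most $K$ adders contribute, each at most $K+1$ main variables, so $|U^*|\le K':=K(K+2)$. Note that $m\ge6K'$.

Suppose that regular sets $U_i$ sum to $\emptyset$. In each adder $A$, the set $\sum_iC_A(U_i)$ has an empty cut. So it is empty or contains every gate; in the latter case call $A$ *full*. Then

$$\sum_iU_i^*=\sum_{A\text{ full}}\partial A.\tag{2}$$

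Also, every full adder has a private variable in some $U_i$.

**Costs.** The *level* of $x_{\alpha,\beta}$ is $0$ if $\alpha$ or $\beta$ is the root, and otherwise the smaller of their heights. The level of a regular set $U$ is the largest level in $U^*$, or $0$ if $U^*$ is empty. A nonempty regular set of level $\ell$ costs $3^\ell$. Sets that are not regular cost $\infty$.

**Lemma 6.2.** *These costs satisfy (P1) and (P2).*

*Proof.* Let $U_0=U_1+\dots+U_p$. We may assume that all these sets are nonempty and that $U_1,\dots,U_p$ are regular, of levels $\ell_1,\dots,\ell_p$. Sums of cuts are cuts, so $U_0$ is regular, say of level $\ell$. We may also assume that every $\ell_i<\ell$. Pick $x_{\alpha,\beta}\in U_0^*$ of level $\ell$. As $\ell\geq1$, neither $\alpha$ nor $\beta$ is the root.

Choose a sibling $\alpha'$ of $\alpha$, and downward paths from $\alpha$ and from $\alpha'$ to leaves, all uniformly at random. Let $f$ be the indicator of the union of the two paths. Then $\delta f=0$ and $f(\varepsilon)=0$. Choose $g$ in the same way for $\beta$, and put $\lambda:=f\otimes g$. By (1) and (2),
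$$\lambda(U_0^*)=\sum_{i\ge1}\lambda(U_i^*).$$

We always have $\lambda(x_{\alpha,\beta})=1$. Any other main variable gets the value $1$ with probability at most $1/(m-1)$. So $\lambda(U_0^*)=1$ with probability at least $1-K'/(m-1)\ge1/2$.

A variable of level $t<\ell$ gets the value $1$ with probability at most $m^{t-\ell}$. Indeed, one of its coordinates is the root or has height $t$, while $\alpha$ and $\beta$ have height at least $\ell$. Since $m\ge6K'$,
$$\frac12\ \le\ \sum_{i\ge1}K'm^{\ell_i-\ell}\ \le\ \frac12\sum_{i\ge1}3^{\ell_i-\ell}.$$
This is (P1). It gives $c(U+U')\le2\max\{c(U),c(U')\}$. Nonzero finite costs are powers of $3$, so (P2) follows. ∎

**Gauges.** There is a gauge $\omega_\gamma$ for each of the $m^n$ tree nodes $\gamma$ of height $n$. Let $\chi_\gamma$ be the indicator of the path from $\varepsilon$ to $\gamma$, ends included. Say that $\gamma$ *twists* the adders $H(\varepsilon,\beta)$ with $\chi_\gamma(\beta)=1$, and no others. Say that the adders $H(\gamma,\beta)$ and $V(\alpha,\gamma)$ *block* $\gamma$.

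Let $c(U)\le W$. If $U$ has a private variable in an adder that blocks $\gamma$, then $\omega_\gamma(U)$ is undefined. Otherwise it is the number, modulo $2$, of twisted adders $A$ whose last gate is in $C_A(U)$.

**Lemma 6.3.** *These gauges satisfy (P3) and (P4).*

*Proof.* A nonempty set costs at least $1$ and excludes at most $K$ gauges. Since $4MK=mW/3<m^n$, we have (P4).

For (P3), let $\omega_\gamma$ and $\omega_{\gamma'}$ be defined on sets $U_i$ that sum to $\emptyset$. Then $\sum_i\omega_\gamma(U_i)$ counts, modulo $2$, the full adders twisted by $\gamma$, and likewise for $\gamma'$. No full adder blocks $\gamma$ or $\gamma'$.

Write $1_\alpha$ for the indicator of a single node, and put
$$\lambda:=(\chi_\gamma+1_\varepsilon)\otimes(\chi_\gamma+\chi_{\gamma'}).$$
We have $\delta\chi_\gamma=1_\gamma$ and $\delta1_\varepsilon=1_\varepsilon$. By (1), a full adder $A$ has $\lambda(\partial A)=1$ iff exactly one of $\gamma,\gamma'$ twists it. By (2), the two counts therefore differ by $\lambda(\sum_iU_i^*)$.

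Since $W<3^n$, every variable of each $U_i^*$ has level less than $n$. So one of its coordinates is the root or has height less than $n$, and $\lambda$ vanishes on it. The two counts agree. ∎

### 6.3 Values of the names

*Proof of Theorem 6.1 (Lower).* Consider the name on the arc of $H$ from a gate to one of its variables. At the copies of that gate and variable in any one adder $H(\alpha,\beta)$, its value is the conjunction of two conditions:

- the parity formed by the three slots of the gate reads $0$;
- the two slots of the variable agree.

Elsewhere its value is false. The names of $V$ are treated likewise. The variable set $U$ of a gate has $U^*=\emptyset$, so it costs $1$.

Under a fitting gauge, each gate therefore adds correctly, except that the last gate of a twisted adder adds an extra $1$. So the total of an adder is the sum of its summands, plus $1$ if it is twisted.

For $0\le i\le h$, the remaining names live on the variables $x_{\alpha,\beta}$ whose coordinates have the following heights.

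| name | $p_i$ | $p_{h+i}$ | $q_i$ | $q_{h+i}$ |
|---|---|---|---|---|
| heights of $(\alpha,\beta)$ | $(i,0)$ | $(h,i)$ | $(0,i)$ | $(i,h)$ |

With both external nodes at one such variable, the value says that both bits are $0$. The only exception is $q_{2h}$, which says that both bits are $1$. Elsewhere these names are false. These variables have level $0$, so their singletons cost $1$, and every gauge sends them to $0$. Thus the values are conditions of the required form.

The goal slice is alive: put its node at $x_{\varepsilon,\varepsilon}$ with bit $0$. We show by Corollary 4.1(2) that the hypotheses of weight at most $W$ are dead.

(a) Consider a placement of $\Delta_0$ with no false arc. Adders are connected through private variables, and their arc names are distinct. So the copy of $V$ lies on some $V(\alpha,\beta)$, and the copies of $H$ lie on the adders $H(\alpha,\beta j)$.

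Each later gate has an old node as an argument, and the site of that node determines the site of the gate. So the later copies lie on the adders $V(\alpha i,\beta)$ and on $H(\alpha,\beta)$. At each stage we place the next piece accordingly. Every solution extends to it, because its result is a new node.

(b) Both $o$ and $o'$ lie at $x_{\alpha,\beta}$. Under a fitting gauge $\omega_\gamma$, their bits differ by the number of twisted adders among those just listed. Modulo $2$, this number is
$$1_\varepsilon(\alpha)\,\delta\chi_\gamma(\beta)=1_\varepsilon(\alpha)\,1_\gamma(\beta).$$
The gauge fits the gates of $V(\alpha,\beta)$, so $\beta\ne\gamma$. Hence the bits agree.

(c) The names $p_0$ and $q_0$ have the same values. The other inclusions concern adders $H(\alpha,\beta)$ with $\beta$ a leaf or the root, and adders $V(\alpha,\beta)$. Among these, every gauge twists $H(\varepsilon,\varepsilon)$ and no other.

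The inclusions for the names $p$ concern only untwisted adders, where the all-zero assignment is a solution. In the inclusions for the names $q$, zero summands force the total to be $0$, except in $H(\varepsilon,\varepsilon)$, where they force it to be $1$. This is what $q_{2h}$ requires.

By Proposition 4.1, there is no refutation of arity $k$ and width at most $W$. ∎

## 7 Conclusion

We close by comparing these results with earlier work.

Embedded slices cannot replace definitions at polynomial cost, either in the calculus of [17] or in its extension to any fixed arity. In Theorem 5.1 the cost lies entirely in the size of the slices, since $O(n)$ expansions suffice even without definitions.

Veloso and Veloso conjecture that their calculus is comparable in complexity to other graph calculi. We do not decide this for the particular calculi they cite, such as [5, 6]. Our results show that it fails for graph calculi with definitions, and that the analogous claim fails for ordinary equational reasoning.

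The closest earlier result is Avigad's polynomial elimination of definitions from first-order proofs [1], which builds on the device of Example 2.3. Theorem 6.1 shows that no such elimination for graph refutations can stay within a fixed arity, even when the given refutation is binary. The corresponding question for classical propositional logic is that of Frege versus extended Frege systems [3], and our argument does not bear on it.

Hrubeš [10] and Jeřábek [11] prove exponential lower bounds for modal and intuitionistic proofs, and Jeřábek separates extension from substitution in those logics. Their bounds count lines, so they persist when definitions are allowed.

Grohe and Schweikardt [8] prove an exponential succinctness gap between three and four variables on linear orders. Uezato and Nakamura [16] prove one between three-variable logic and relational terms. These results bound the size of expressions for a given property, whereas a bound on refutations must also exclude proofs that never express it. Hirsch, Hodkinson and Maddux [9] bound the number of variables in proofs, rather than the effect of definitions on their size.

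The method borrows several ideas. The movable fault and the parity gadgets come from Tseitin [15] and from Cai, Fürer and Immerman [2]. Hiding in a free row and column is a standard strategy in graph searching [14]. Consistent values for small sums of parity equations appear in Grigoriev's work [7], and nonstandard values for the formulas of a proof appear in [12]. What we add is a cost that survives both complement and gluing, and two families for which that cost can be controlled.

The hypotheses of Section 6 use large slices. We leave open whether Theorem 6.1 also holds with hypotheses that are inclusions between terms.
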